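# The Noise Threshold of Arbitrary Order Tensor Decomposition from Approximate Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched tensor power methods access a tensor $\sum_{j\le k}\lambda_jv_j^{\otimes p}$ only through approximate contractions. We determine how accurate these contractions must be, up to polylogarithmic factors, for every fixed order $p\ge3$, dimension $n$, rank $k$ and choice of weights. Let $\Lambda_h$ be the $\ell_2$ norm of the $h$ smallest weights. An error of about $\Lambda_h/(n-k+h)^{(p-1)/2}$ hides those $h$ components from every algorithm that makes polynomially many queries. A new randomized iteration recovers as many components as this bound allows, with polylogarithmically many queries per component. For $k=n$ and equal weights, it tolerates $\widetilde\Omega(\sqrt n)$ times more error than the ordinary power method can. As a consequence, any black-box use of the data structure of Deng, Song and Yin needs relative accuracy $\widetilde O(n^{-(p-1)/2})$. At that accuracy, its query time bound exceeds the cost of an exact contraction.

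## 1 Introduction

Moment tensors of many latent variable models become orthogonally decomposable after whitening. Learning such a model amounts to recovering the terms of
$$A^*=\sum_{j=1}^k\lambda_jv_j^{\otimes p},\qquad \lambda_1\ge\dots\ge\lambda_k>0,$$
where $v_1,\dots,v_k\in\mathbb R^n$ are orthonormal [AGH+14]. The tensor power method does this by repeatedly computing the contraction $A^*(I,u,\dots,u)$, at a cost of $O(n^p)$ operations each time.

Deng, Song and Yin [DSY23] study this method for arbitrary $p$ and replace exact contractions by queries to a sketching data structure. Their analysis allows input noise and sketch noise of size $O(\lambda_kk^{-1}n^{-(p-1)/2})$. Their data structure answers a query in time $\widetilde O(\epsilon^{-2}n^{p-1})$, with error about $\epsilon$ times the Frobenius norm of the input.

The data structure promises only that each answer is close to the truth. Its errors need not be unbiased, and they need not be the contractions of any one noise tensor. This leads to the following question.

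*How large can such errors be before every algorithm fails?*

### 1.1 Our Result

An *$\eta$-oracle* returns $A^*(I,u,\dots,u)$ with $\ell_2$ error at most $\eta$ for each unit query $u$. For $h\in[k]$, put
$$\Lambda_h:=\Big(\sum_{j>k-h}\lambda_j^2\Big)^{1/2},\qquad \tau_h:=\frac{\Lambda_h}{(n-k+h)^{(p-1)/2}},\qquad \tau:=\min_h\tau_h.$$
Let $h_*(\eta)$ be the largest $h$ with $\tau_h\le\eta$, or $0$ if there is none.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.4). *Fix $p\ge3$. For all weights and all $\eta>0$:*

1. *An oracle with error $O(\eta\log^{(p-1)/2}(qn))$ can hide $h_*(\eta)$ components from every algorithm that makes $q$ queries.*
2. *Given any oracle with error $\eta/\log^{O(p)}n$, Algorithm 1 recovers $k-h_*(\eta)$ components, using $\widetilde O(1)$ queries for each.*

Thus $\tau$ is the threshold for a complete decomposition. Up to constants, it compares with the earlier condition as follows.

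| Rank and weights | Error allowed in [DSY23] | Threshold $\tau$ |
|---|---|---|
| $k\le n/2$, any weights | $\lambda_kk^{-1}n^{-(p-1)/2}$ | $\lambda_kn^{-(p-1)/2}$ |
| $k=n$, equal weights | $\lambda_kn^{-(p+1)/2}$ | $\lambda_kn^{-(p-2)/2}$ |
| $k=n$, $\lambda_j\propto(n-j+1)^{(p-2)/2}$ | $\lambda_kn^{-(p+1)/2}$ | $\lambda_k$ |

In the first row, only the factor $k$ can be saved. The second row needs a new algorithm, because the ordinary power method already fails at $\widetilde O(\lambda_kn^{-(p-1)/2})$ (Proposition 4.3). In the third row, the polynomial dependence on the dimension disappears. For $p=3$ we also show that some logarithmic loss in Part 2 is unavoidable (Theorem 4.2).

**Corollary 1.2** (Informal version of Corollary E.1). *An algorithm that makes polynomially many queries, and relies only on the accuracy guarantee of the data structure in [DSY23], needs $\epsilon=\widetilde O(n^{-(p-1)/2})$ to find even one component. This holds for noiseless inputs.*

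The per-iteration time $\widetilde O(n^{p-1})$ in Theorem 1.1 of [DSY23] omits the factor $\epsilon^{-2}$. By Corollary 1.2, this factor is $\widetilde\Omega(n^{p-1})$ in any black-box argument.

### 1.2 Related work

**Power method.** For $p=3$, [AGH+14] tolerates noise $O(\lambda_k/n)$. Wang and Anandkumar [WA16] impose conditions on each iterate. Their bound is $O(\lambda_k/\sqrt n)$ when the errors are nearly orthogonal to every $v_j$, and remains $O(\lambda_k/n)$ for errors of arbitrary direction. Belkin, Rademacher and Voss [BRV18] work with an approximate gradient oracle like ours and obtain an inverse polynomial tolerance. We borrow their use of random perturbations to leave saddle points. Our deflation estimate follows [AGH+14]. We know of no earlier matching bounds in this model.

**Tensor noise.** More is possible when the error is a fixed tensor that can be read in full. The decomposition is then identifiable under noise of spectral norm $c\lambda_k$ [AY20]. There are also efficient algorithms for errors that are small in suitable unfoldings [MSS16, SS17]. Reading the tensor takes on the order of $n^{p-1}$ contractions. Our upper bound covers tensor noise, whereas our lower bounds use errors that are not of this form.

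**Lower bounds.** Answering queries without reference to a hidden direction is a standard argument for statistical queries [Kea98, DH21] and erroneous oracles [SV15]. The rank-one case of Theorem 4.1 is an instance of it. The new point is which sets of components can be hidden, and that this obstruction is essentially the only one.

**Random products.** Contracting with random vectors goes back to Jennrich's algorithm [Har70]. The entropy loss under random multipliers that we use also governs multiplicative cascades [KP76] and repeated quantum measurements [BB11]. We prove a version that withstands unequal weights and an adaptive adversary.

**Roadmap.** Section 2 outlines the proofs and Section 3 fixes notation. Section 4 gives the algorithm and the formal statements. Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Technique Overview

**Hiding the tail.** Reveal the $k-h$ largest components for free. The others form a random frame in a space of dimension $d=n-k+h$. Their contribution to a fixed query has norm about $\Lambda_hd^{-(p-1)/2}$, so the oracle can leave it out.

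**Why matching this is difficult.** Just below the threshold, the remaining components are visible collectively, but the oracle can erase any particular one. The usual analysis follows one leading coordinate from the random start, so it does not apply. Moreover, a nonlinear power step amplifies errors that the oracle concentrates on a few light components.

**Localization by random linear steps.** We begin with the update
$$x\leftarrow A^*(I,x,g_1,\dots,g_{p-2}),$$
using fresh Gaussian vectors in every step. In the basis $(v_j)$, this multiplies $x_j$ by $\lambda_j$ and by an independent random factor. View the squared coordinates as a probability distribution. While it has no large atom, the random factors lower its entropy by a constant per step.

Multiplying by the weights can raise the entropy, but only by also raising the average log-weight. That average has range $O(\log n)$. Both quantities are stable under errors of relative size $1/\mathrm{polylog}(n)$, so a large atom appears within $O(\log^4n)$ steps.

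**Finishing and deflating.** From such a vector, power steps with small random perturbations converge to a component. We subtract that component and draw later Gaussians orthogonally to it. This lowers $d$ by one, as in the formula for $\tau_h$.

## 3 Preliminary

The order $p\ge3$ is fixed, and implicit constants may depend on it. Write $r:=p-1$ and $\ell:=\ln n$. The notation $\widetilde O$ hides logarithmic factors, $\circ$ is the coordinatewise product, and $\mathrm{unit}(x):=x/\|x\|_2$, with $\mathrm{unit}(0)$ an arbitrary unit vector. For $H\subseteq[k]$, let
$$F_H(u):=\sum_{j\in H}\lambda_j\langle v_j,u\rangle^rv_j,\qquad F:=F_{[k]}.$$

**Definition 3.1.** An *$\eta$-oracle* answers a unit vector $u$ with a vector $\mathcal O(u)$ such that $\|\mathcal O(u)-F(u)\|_2\le\eta$. The answer may depend on the entire past, but not on the algorithm's future random choices. The oracle is *coordinatewise* if $\|\mathcal O(u)-F(u)\|_\infty\le\eta/\sqrt n$.

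An input $A^*+E$ fits this definition: add to $\eta$ the spectral norm of $E$ as a multilinear form.

**Definition 3.2** (Polarization). Let $G$ be an $\eta'$-oracle for $F_H$, extended by $G(x):=\|x\|_2^rG(\mathrm{unit}(x))$. For unit vectors $x_1,\dots,x_r$, put
$$G[x_1,\dots,x_r]:=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,G\Big(\sum_a\sigma_ax_a\Big).$$
For general vectors, normalize them first and multiply the result by $\prod_a\|x_a\|_2$.

The polarization identity gives
$$\Big\|G[x_1,\dots,x_r]-\sum_{j\in H}\lambda_j\prod_a\langle v_j,x_a\rangle\,v_j\Big\|_2\le\frac{r^r}{r!}\,\eta'\prod_a\|x_a\|_2.\tag{1}$$

## 4 Noise Threshold Analysis for General Order $p\ge3$

Set $K:=\ell^{25p}$, $b:=\ell^{-10p}$, $N:=\lceil\ell^2\rceil$ and $T:=\lceil\ell^4\rceil$. We have not optimized these exponents.

**Algorithm 1.** $\mathrm{Decompose}(\mathcal O,n,k,\kappa)$. For $h=k,k-1,\dots,1$, run the following round.

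1. Set $d\leftarrow n-k+h$ and $\alpha\leftarrow b/(\ell^4\sqrt d)$. Let $P$ project onto the orthogonal complement of the vectors output so far. Every $g$ or $g_a$ below is a fresh sample from $\mathcal N(0,P)$.
2. Define $G(u):=\mathcal O(u)-\sum\widehat\lambda\langle\widehat v,u\rangle^r\widehat v$, summing over the pairs output so far.
3. Repeat $N$ times:
   - $x_0\leftarrow\mathrm{unit}(G[g_1,\dots,g_{p-1}])$.
   - For $t=0,\dots,T-1$, set $x_{t+1}\leftarrow\mathrm{unit}(G[x_t,g_1,\dots,g_{p-2}])$.
4. Let $u$ be the iterate $x$ from Step 3 with the largest $\|G(x)\|_2$.
5. Run $N$ *blocks*. Each consists of one *kick* $u\leftarrow\mathrm{unit}(u+\alpha g)$ followed by $N$ *power steps* $u\leftarrow\mathrm{unit}(G(u))$.
6. Run $\lceil2\ln\kappa\rceil$ more power steps. Output $(\widehat\lambda,\widehat v)=(\langle u,G(u)\rangle,u)$.

### 4.1 Lower bounds

In the lower bounds, an algorithm is randomized and computationally unbounded. It makes at most $q\ge1$ adaptive queries and outputs at most $n$ unit vectors. The constant $C_p$ is sufficiently large.

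**Theorem 4.1** (Formal version of Theorem 1.1, Part 1). *Assume the following.*

- *$h\in[k]$, $d=n-k+h$ and $L\ge1$.*
- *$(v_1,\dots,v_k)$ is a uniformly random orthonormal frame.*
- *The algorithm knows all the weights and $v_1,\dots,v_{k-h}$.*
- *Either (a) $\eta\ge C_p(\Lambda_h+\lambda_{k-h+1}L^{r/2})d^{-r/2}$, or (b) $\eta\ge C_pL^{(p+1)/2}\tau_h$.*

*Then there is an $\eta$-oracle, coordinatewise in case (b), for which the following hold with probability at least $1-10qn^2e^{-L}$.*

1. *All answers agree with a function that does not depend on $v_{k-h+1},\dots,v_k$. In case (a), this function is $F_{[k-h]}$.*
2. *Every output $\widehat v$ satisfies $|\langle\widehat v,v_j\rangle|\le\sqrt{2L/d}$ for all $j>k-h$.*

Condition (a) holds whenever $\eta\ge2C_pL^{r/2}\tau_h$. For $k=n$ and unit weights, it shows that error $2C_pn^{-(p-2)/2}$ already forces $\exp(\Omega(n^{1/(p-1)}))$ queries. When $d\le2L$, Part 2 is vacuous. Part 1 still says that the answers carry no trace of the last $h$ directions.

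**Theorem 4.2** (A logarithmic loss is necessary). *Assume the following.*

- *$p=3$, $k=n$ is sufficiently large, and $\lambda_j=\sqrt{n-j+1}$.*
- *$\eta=25/\sqrt{\ln n}$.*

*Then $\tau\ge1/\sqrt2$. Nevertheless, there are a random orthonormal basis and an $\eta$-oracle for which every algorithm, with probability at least $1-2(q+n)e^{-n^{1/4}}$, outputs only vectors with $|\langle\widehat v,v_n\rangle|\le n^{-1/8}$.*

**Proposition 4.3** (The ordinary power method). *Assume the following.*

- *$k=n\ge2$, all weights equal $1$, $L\ge1$ and $\eta\ge(2L/n)^{r/2}$.*
- *The update $u\leftarrow\mathrm{unit}(\mathcal O(u))$ is run from $m$ uniformly random starts.*

*Then for some $\eta$-oracle, with probability at least $1-2mne^{-L}$, no updated iterate ever has $|\langle u,v_j\rangle|>1/\sqrt2$ for any $j$.*

### 4.2 Recovery guarantee

**Theorem 4.4** (Formal version of Theorem 1.1, Part 2). *Assume the following.*

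- *$n$ is sufficiently large in terms of $p$.*
- *$v_1,\dots,v_k$ is any orthonormal frame, and $\mathcal O$ is any $\eta$-oracle with $\eta>0$.*
- *$\kappa\ge\max\{2,\lambda_1/\eta\}$.*

*Then with probability at least $1-1/n$, the first $k-h_*(K\eta)$ outputs of Algorithm 1 correspond to distinct indices $j$ and satisfy*
$$|\widehat\lambda-\lambda_j|\le2\eta,\qquad\|\widehat v-v_j\|_2\le4\eta/\lambda_j,$$
*up to the sign of $v_j$ when $p$ is even. In particular, all components are recovered if $\eta<\tau/K$. Each round uses $O(\log^6n+\log\kappa)$ queries and $O(nk)$ further arithmetic operations per query.*

## 5 Conclusion

The numbers $\tau_h$ determine how many components can be recovered from approximate contractions, up to a polylogarithmic change in the error. It remains open whether a constant-factor change suffices for $p\ge4$.

Our lower bounds concern algorithms that rely on an error bound alone. They do not rule out a faster method that uses more about its sketch, such as unbiasedness, or that reads the input directly. They show that some such ingredient is needed to use the data structure of [DSY23] at a coarser accuracy.

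# Appendix

**Roadmap.** Appendix A collects probabilistic facts. Appendix B proves the lower bounds. Appendix C analyzes one round of Algorithm 1, and Appendix D combines the rounds. Appendix E treats the sketching data structure.

## A Preliminary

The first two facts are standard.

**Fact A.1** (Concentration on the sphere). *Let $a$ be uniform on the unit sphere of $\mathbb R^d$, and let $L\ge1$.*

1. *For fixed $y$, $|\langle a,y\rangle|\le\sqrt{2L/d}\,\|y\|_2$ except with probability $2e^{-L}$.*
2. *A $1$-Lipschitz function of $a$ is within $O(\sqrt{L/d})$ of its mean except with probability $2e^{-L}$.*
3. *$\mathbb E[a_1^{2r}]\le(2r-1)!!\,d^{-r}$.*

**Fact A.2** (Consequences of the Pinsker and Fano inequalities). *Let $\pi,\rho$ be distributions on $[n]$, let $\Delta=\|\pi-\rho\|_1$, and let $\mathrm{Ent}$ denote Shannon entropy in nats. Then*
$$\sum_j(\rho_j-\pi_j)\ln\frac{\rho_j}{\pi_j}\ge\Delta^2,\qquad|\mathrm{Ent}(\pi)-\mathrm{Ent}(\rho)|\le\Delta\ln n+2\sqrt\Delta.$$

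Given positive numbers $w_i$, say that $j$ *leads $y$ with margin $\xi$* if
$$w_j(|y_j|-\xi)\ge w_i(|y_i|+\xi)\quad\text{for all }i\ne j.$$
The next fact adapts the isolation argument of [MVV87].

**Fact A.3.** *Assume the following.*

- *$y_1,\dots,y_h$ are independent Gaussians with variance $1$ and arbitrary means.*
- *$B\ge1$ and $0<\xi\le1/(4B)$.*

*Then some index leads $y$ with margin $\xi$, except with probability $O(\xi B)+2he^{-B^2/2}$.*

*Proof.* We may assume $h\ge2$. Put $m_i:=\max_{i'\ne i}w_{i'}|y_{i'}|/w_i$, and let $j$ maximize $w_j|y_j|$. If the margin condition fails against $i$, then
$$w_j|y_j|-w_i|y_i|<2\xi\max\{w_i,w_j\}.$$
Hence $\big||y_a|-m_a\big|\le2\xi$, where $a$ is whichever of $i,j$ has the larger $w$.

For a standard Gaussian $\gamma$ and any real $t$,
$$\Pr[|\gamma-t|\le2\xi,\ |\gamma|\le B]\le4e^6\xi B\cdot\Pr[\gamma>t].$$
Indeed, if the left event is nonempty, then $[t-2\xi,t+1/B]\subseteq[-3B,3B]$. The density varies by a factor of at most $e^6$ on this interval.

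Condition on all coordinates except $y_a$, and apply this bound to $\pm(y_a-\mathbb Ey_a)$. It shows that the probability of $\big||y_a|-m_a\big|\le2\xi$ together with $|y_a-\mathbb Ey_a|\le B$ is $O(\xi B)\Pr[|y_a|>m_a]$. The events $|y_a|>m_a$ are disjoint, so summing over $a$ finishes the proof. ∎

## B Lower Bound Analysis

### B.1 Proof of Theorem 4.1

Let $H=\{k-h+1,\dots,k\}$. Let $U$ be the orthogonal complement of $v_1,\dots,v_{k-h}$, with projector $P_U$. Given the revealed vectors, $(v_j)_{j\in H}$ is a uniform frame in $U$.

In each case we define a function $F_0$ from the revealed data alone. The oracle returns $F_0(u)$ when this is an admissible answer, and $F(u)$ otherwise.

Run the algorithm against $F_0$. Given the revealed vectors, its queries and outputs are independent of the hidden frame. If $F_0$ is admissible at all these queries, then the run against the real oracle is identical. By Fact A.1, the outputs violate Part 2 with probability at most $2n^2e^{-L}$. It therefore suffices to check admissibility at a fixed query $u$ and take a union bound.

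If $P_Uu=0$, both choices of $F_0$ below are exact. Otherwise put $\bar u=\mathrm{unit}(P_Uu)$ and $a_j=\langle v_j,\bar u\rangle$. Then $F_H(u)=\|P_Uu\|_2^rF_H(\bar u)$, and $(a_j)_{j\in H}$ is distributed as $h$ coordinates of a uniform unit vector in $\mathbb R^d$.

**Case (a).** Take $F_0=F_{[k-h]}$. The seminorm $\psi(a):=(\sum_{j\in H}\lambda_j^2a_j^{2r})^{1/(2r)}$ is $\lambda_{k-h+1}^{1/r}$-Lipschitz. Except with probability $2e^{-L}$,
$$\|F_H(u)\|_2^{1/r}\le\psi(a)\le\mathbb E\psi+O\big(\lambda_{k-h+1}^{1/r}\sqrt{L/d}\big)=O\Big(\frac{\Lambda_h^{1/r}+\lambda_{k-h+1}^{1/r}\sqrt L}{\sqrt d}\Big),$$
where the first step uses orthonormality, the second uses Part 2 of Fact A.1, and the third uses Part 3 and Jensen's inequality. Taking $r$-th powers gives $\|F_H(u)\|_2\le\eta$.

**Case (b).** Put $t=\sqrt{2L/d}$, and let $\tilde a_j$ be $a_j$ clipped to $[-t,t]$. The function $\sum_{j\in H}\lambda_j\tilde a_j^p$ is $p\Lambda_ht^r$-Lipschitz. Its mean $\mu$ does not depend on $u$ or on the frame. Take
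$$F_0(u):=F_{[k-h]}(u)+\|P_Uu\|_2^r\,\mu\bar u.$$
Write $F_H(\bar u)=f\bar u+z$, where $f=\sum_{j\in H}\lambda_ja_j^p$ and $z\in U\cap\bar u^\perp$.

Except with probability $(2h+2)e^{-L}$, no $a_j$ is clipped and $|f-\mu|=O(\Lambda_ht^p)$. On this event, $\|z\|_2\le\Lambda_ht^r$.

The law of $z$ is invariant under orthogonal maps of $U\cap\bar u^\perp$, and $z=0$ if $d=1$. So except with probability $2ne^{-L}$, we have $|z_i|\le\sqrt2\,t\|z\|_2\|P_Ue_i\|_2$ for every $i$. Since $|\bar u_i|\le\|P_Ue_i\|_2$, we obtain
$$|F(u)_i-F_0(u)_i|=O(\Lambda_ht^p)\,\|P_Ue_i\|_2.$$

Finally, $U$ is spanned by $d$ columns of a uniform orthogonal matrix. Except with probability $2n^2e^{-L}$, all their entries have magnitude at most $\sqrt{2L/n}$. Then $\|P_Ue_i\|_2\le\sqrt{2Ld/n}$, and the error in each coordinate is $O(L^{(p+1)/2}\tau_h/\sqrt n)\le\eta/\sqrt n$.

In either case, the total failure probability is at most $(6qn+4n^2)e^{-L}$. ∎

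### B.2 Proof of Theorem 4.2

Here $\tau_h=\sqrt{h(h+1)/2}\,/h\ge1/\sqrt2$. Reverse the indices, so that $\lambda_i=\sqrt i$ and the component to hide is $v_1$. With independent uniform signs $\sigma_i$, define
$$S:=\sum_{\sqrt n\le i\le n}\frac1i\ge0.49\ln n,\qquad w:=\sum_{\sqrt n\le i\le n}\frac{\sigma_ie_i}{\sqrt{iS}},\qquad z:=w-e_1.$$
Since $\|z\|_2^2=2$, the matrix $I-zz^\top$ is orthogonal. Its columns are $v_1=w$ and $v_i=e_i-w_iz$ for $i\ge2$.

Expand $\sum_{i\ge2}\lambda_i(v_i^{\otimes3}-e_i^{\otimes3})$. For $m=1,2,3$, there are $\binom3m$ terms that equal
$$z^{\otimes m}\otimes\sum_i\lambda_iw_i^me_i^{\otimes(3-m)}$$
up to sign and a permutation of modes. Because $|\lambda_iw_i|\le S^{-1/2}$ and $\|w\|_2=1$, each has spectral norm at most $2^{m/2}S^{-1/2}$. Their sum has norm at most $14S^{-1/2}$.

Thus $F_0(u):=\sum_{i\ge2}\lambda_iu_i^2e_i$ satisfies
$$\|F(u)-F_0(u)\|_2\le14S^{-1/2}+\langle w,u\rangle^2.$$
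For a fixed unit $u$, Hoeffding's inequality gives $\langle w,u\rangle^2\le n^{-1/4}$ except with probability $2e^{-n^{1/4}}$. The error is then at most $15S^{-1/2}\le\eta$.

The function $F_0$ does not depend on the signs. Define the oracle and compare the two runs as in Section B.1, with a union bound over the queries and outputs. ∎

### B.3 Proof of Proposition 4.3

Work in the basis $(v_j)$. The oracle shrinks the largest coordinate magnitude of $F(u)$ to the second largest whenever this costs at most $\eta$. Otherwise it answers exactly.

By Fact A.1, the shrinking is admissible at all $m$ starts with the stated probability. The first updated iterate then has two coordinates of equal and maximal magnitude. All later answers are exact and preserve this tie. ∎

## C More Analysis

Throughout this section, $o(1)$ refers to $n\to\infty$ and is uniform over the weights, the round and the oracle. All probability bounds hold conditionally on the past.

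**Definition C.1.** Round $h$ is *regular* if $h>h_*(K\eta)$ and the earlier outputs correspond to distinct indices $f$ with
$$|\widehat\lambda_f-\lambda_f|\le2\eta,\qquad\|\widehat v_f-v_f\|_2\le\frac{4\eta}{\lambda_f},\qquad\delta:=\Big(\sum_f\frac{16\eta^2}{\lambda_f^2}\Big)^{1/2}\le\ell^{-13}.$$

In a regular round, let $H$ be the set of remaining indices. Put $\Lambda:=(\sum_{j\in H}\lambda_j^2)^{1/2}$ and $s:=\Lambda/\sqrt d$. Since $\Lambda\ge\Lambda_h$ and $\tau_h>K\eta$,
$$\eta\le\frac{\Lambda}{Kd^{r/2}}=\frac{s}{Kd^{(p-2)/2}}\le\frac{s}{K\sqrt d}.\tag{2}$$

### C.1 Deflation

**Lemma C.2.** *Assume the following.*

- *The round is regular.*
- *$\Pi$ projects onto the span of the true vectors $v_f$ already recovered.*

*Then:*

1. *For unit $u$, $\|G(u)-F_H(u)\|_2\le\eta+O(\eta)(\|\Pi u\|_2+\delta)$.*
2. *$P$ has rank $d$, and $\|(I-P)x\|_2\le2\delta$ for every unit $x\in\mathrm{span}(v_j:j\in H)$.*

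*Proof.* **Part 1.** Let $a_f=\langle v_f,u\rangle$, $\widehat a_f=\langle\widehat v_f,u\rangle$ and $m_f=\max\{|a_f|,|\widehat a_f|\}\le1$. Then $\|m\|_2\le\|\Pi u\|_2+\delta\le2$. The error in the $f$-th subtracted term is
$$(\widehat\lambda_f\widehat a_f^r-\lambda_fa_f^r)v_f+\widehat\lambda_f\widehat a_f^r(\widehat v_f-v_f).$$
Since $r\ge2$, the first coefficient has magnitude at most $(2+4r)\eta m_f$. By orthogonality, the first terms sum to a vector of norm $O(\eta)\|m\|_2$. Since $|\widehat\lambda_f|\le2\lambda_f$, the second terms have total norm at most $8\eta\|m\|_2^2\le16\eta\|m\|_2$.

**Part 2.** Let $V$ and $\widehat V$ have columns $v_f$ and $\widehat v_f$. Then $\|\widehat V-V\|\le\delta$, so the least singular value of $\widehat V$ is at least $1-\delta$. Since $V^\top x=0$, we get $\|(I-P)x\|_2\le\|\widehat V^\top x\|_2/(1-\delta)\le2\delta$. ∎

Thus $G$ is an $\eta'$-oracle for $F_H$ with $\eta'=O(\eta)$. For the rest of this section, use an orthonormal basis extending $(v_j)_{j\in H}$, and set $\lambda_j=0$ outside $H$.

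Realize each Gaussian sample as $g=Pg^0$ with $g^0\sim\mathcal N(0,I)$. Call it *tame* if $\|g\|_2\le\ell\sqrt d$ and $\|g\|_\infty\le\ell$. A sample is tame except with probability $e^{-\Omega(\ell^2)}$. For $j\in H$ and $m$ independent samples,
$$\mathbb E\Big(\prod_{a\le m}g_{a,j}-\prod_{a\le m}g^0_{a,j}\Big)^2=1-\|Pv_j\|_2^{2m}\le4m\delta^2,\tag{3}$$
where the first step uses $\mathbb E[g_j^2]=\mathbb E[g_jg_j^0]=\|Pv_j\|_2^2$, and the second uses Part 2 of Lemma C.2.

### C.2 Localization

**Lemma C.3.** *In a regular round, each repetition in Step 3 produces an iterate with $\|F_H(x_t)\|_2\ge5bs$ with probability $\Omega(1)$.*

*Proof.* Define
$$\bar\lambda_j:=\max\{\lambda_j,\ell^{-13}s\},\qquad\omega_j:=\ln(\bar\lambda_j^2/s^2),\qquad M(\pi):=\sum_j\pi_j\omega_j.$$
Since $\lambda_j\le\sqrt d\,s$, we have $|\omega_j|\le\ell$. Let $\pi_t:=x_t\circ x_t$.

**The start.** Let $\gamma'_j=\prod_{a\le r}g^0_{a,j}$. By (1), (2), (3) and Markov's inequality, with probability $1-o(1)$ the vector $G[g_1,\dots,g_r]$ is within $\ell^{-9}\Lambda$ of $\lambda\circ\gamma'$.

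The Paley–Zygmund inequality gives $\|\lambda\circ\gamma'\|_2^2\ge\Lambda^2/2$ with probability at least $3^{-r}/4$. Also,
$$\mathbb E\sum_j\lambda_j^2\gamma_j'^2\max\{-\omega_j,0\}\le\sum_{j\in H}\lambda_j^2\frac{s^2}{\bar\lambda_j^2}\le hs^2\le\Lambda^2,$$
where the first step uses $\ln x\le x$, the second uses $\bar\lambda_j\ge\lambda_j$, and the third uses $h\le d$.

Apply Markov's inequality to this sum, with a large constant. The error $\ell^{-9}\Lambda$ changes $M(\pi_0)$ by only $o(1)$. Hence $M(\pi_0)\ge-C_0$ with probability $\Omega(1)$, for a constant $C_0$. We condition on this event.

**One step.** Suppose that
$$M(\pi_t)\ge-C_0-1.\tag{4}$$
By Jensen's inequality, $Z:=\|\bar\lambda\circ x_t\|_2^2\ge s^2e^{M(\pi_t)}=\Omega(s^2)$. Put
$$z:=\bar\lambda\circ x_t/\sqrt Z,\qquad\rho_t:=z\circ z,\qquad\gamma_j:=\prod_{a\le p-2}g^0_{a,j}.$$
The $\gamma_j$ are independent and identically distributed, with $\mathbb E\gamma_j^2=1$. The difference $G[x_t,g_1,\dots,g_{p-2}]-\sqrt Z\,\gamma\circ z$ has three sources.

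- The oracle contributes norm $O(\ell^{p-2}s/K)$ for tame samples, by (1) and (2).
- Replacing $g_a$ by $g_a^0$ contributes expected squared norm $O(\delta^2Z)$, by (3).
- Replacing $\lambda$ by $\bar\lambda$ contributes expected squared norm at most $\ell^{-26}s^2$.

By Markov's inequality, except with probability $O(\ell^{-6})$,
$$x_{t+1}=\mathrm{unit}(\gamma\circ z+e),\qquad\|e\|_2\le\ell^{-10}.\tag{5}$$

Call time $t$ *spread* if $\max_j\rho_{t,j}\le\ell^{-18}$. At a spread time, consider
$$\sum_j\rho_{t,j}\gamma_j^2,\qquad\sum_j\rho_{t,j}\gamma_j^2\omega_j,\qquad-\sum_j\rho_{t,j}\gamma_j^2\ln(\rho_{t,j}\gamma_j^2).$$
Their means are $1$, $M(\rho_t)$ and $\mathrm{Ent}(\rho_t)-c_0$. Here $c_0:=\mathbb E[\gamma_1^2\ln\gamma_1^2]$ is a positive constant, by strict convexity of $x\ln x$.

Their variances are $O(\ell^{-18})$, $O(\ell^{-16})$ and $O(\ell^{-16})$. The last bound uses $\sum_j\rho_{t,j}\ln^2\rho_{t,j}=O(\ell^2)$, which follows by separating the entries below $n^{-4}$. By Chebyshev's inequality, except with probability $O(\ell^{-6})$, the three sums are within $\ell^{-6}$, $\ell^{-5}$ and $\ell^{-5}$ of their means.

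On these events, (5) places $\pi_{t+1}$ within $\ell_1$ distance $O(\ell^{-10})$ of the distribution proportional to $\rho_{t,j}\gamma_j^2$. Using $|\omega_j|\le\ell$ and Fact A.2, we get
$$M(\pi_{t+1})\ge M(\rho_t)-O(\ell^{-5}),\qquad\mathrm{Ent}(\pi_{t+1})\le\mathrm{Ent}(\rho_t)-c_0+o(1).$$

The distributions $\rho_t$ and $\pi_t$ have the same support. On it, $\ln(\rho_{t,j}/\pi_{t,j})$ differs from $\omega_j$ by a constant. So with $\Delta_t:=\|\rho_t-\pi_t\|_1$, Fact A.2 gives $M(\rho_t)-M(\pi_t)\ge\Delta_t^2$. Therefore
$$M(\pi_{t+1})\ge M(\pi_t)+\Delta_t^2-O(\ell^{-5}),\tag{6}$$
$$\mathrm{Ent}(\pi_{t+1})\le\mathrm{Ent}(\pi_t)+\ell\Delta_t+2\sqrt{\Delta_t}-c_0+o(1).\tag{7}$$

**The process cannot stay spread.** Stop at the first time that is not spread, or at time $T$. With probability $1-O(T\ell^{-6})=1-o(1)$, inequalities (6) and (7) hold at every earlier time. Since $T\ell^{-5}=o(1)$, inequality (6) maintains (4) up to and including the stopping time.

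Suppose all times $t<T$ are spread. Summing (6) gives $\sum_t\Delta_t^2\le3\ell$. By concavity,
$$\frac1T\sum_t\big(\ell\Delta_t+2\sqrt{\Delta_t}\big)\le\ell(3\ell/T)^{1/2}+2(3\ell/T)^{1/4}=o(1).$$
Summing (7) now gives $\mathrm{Ent}(\pi_T)\le\ell-c_0T/2<0$, which is impossible.

**A large coordinate.** We have therefore stopped at a time $t<T$ where (4) holds and $|z_j|>\ell^{-9}$ for some $j$. Then
$$\bar\lambda_j\ge\bar\lambda_j|x_{t,j}|>\ell^{-9}\sqrt Z=\Omega(\ell^{-9}s).$$
This exceeds $\ell^{-13}s$, so $\lambda_j=\bar\lambda_j$.

The next multiplier $\gamma$ is fresh. With probability $\Omega(1)$, we have $|\gamma_j|\ge1$, $\|\gamma\circ z\|_2=O(1)$ and (5). Then $|x_{t+1,j}|=\Omega(\ell^{-9})$, and
$$\|F_H(x_{t+1})\|_2\ge\lambda_j|x_{t+1,j}|^r=\Omega(\ell^{-9p}s)\ge5bs.\qquad∎$$

### C.3 Convergence

Define the *score* of a unit vector by $\phi(u):=\max_j\lambda_j|u_j|^{p-2}$. Note that $\|F_H(u)\|_2\le\phi(u)$.

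**Lemma C.4.** *Assume the following.*

- *The round is regular.*
- *Step 5 starts from a vector of score at least $4bs$.*

*Then except with probability $e^{-\Omega(\ell^2)}$, the output satisfies the bounds of Theorem 4.4 for some $j\in H$ with $\lambda_j\ge bs$.*

*Proof.* For $i\in H$, put $w_i:=\lambda_i^{1/(p-2)}$. Consider a unit $u$ with score $\phi\ge bs$ attained at $j$, and put $\zeta:=w_j|u_j|=\phi^{1/(p-2)}$. Then
$$\frac{w_i}{\zeta}\le\frac{\Lambda}{\phi}\le\frac{\sqrt d}b,\qquad|u_j|\ge\frac b{\sqrt d},\qquad\frac{\eta'}\phi\le\ell^{-14}\frac b{\sqrt d}.\tag{8}$$
The first bound uses $\lambda_i\le\Lambda$ and $\Lambda/\phi\ge1$. The second is the case $i=j$. The third uses (2) and $Kb^2\ge\ell^{15}$.

**The score stays large.** After a power step, the $j$-th coordinate has magnitude at least
$$\frac{\phi|u_j|-\eta'}{\phi+\eta'}\ge(1-2\ell^{-14})|u_j|.$$
Before normalization, a tame kick changes each coordinate by at most $\ell^{-3}b/\sqrt d$ and the norm by at most $\ell^{-3}$. So it multiplies $|u_j|$ by at least $1-2\ell^{-3}$.

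All kicks are tame except with probability $e^{-\Omega(\ell^2)}$, and we argue on this event. There are $N$ kicks and $N^2$ power steps. Over any part of Step 5, the score is thus multiplied by at least $1-o(1)$. In particular, it stays above $2bs$.

**Some kick creates a margin.** By Lemma C.2, the covariance of $(g_i)_{i\in H}$ is at least $I/4$. This vector is therefore the sum of an $\mathcal N(0,I/4)$ vector and an independent Gaussian. Condition on the latter and apply Fact A.3, in units of $\alpha/2$, with $B=\ell$ and margin $\ell^{-2}$.

Each kick creates this margin with conditional probability $1-o(1)$. So except with probability $2^{-N}$, some kick does. After normalization, some $j$ then leads with margin
$$\xi:=\frac{\alpha}{4\ell^2}=\frac b{4\ell^6\sqrt d}.$$

**The margin grows.** For $i\in H\setminus\{j\}$, let $R_i:=w_i|u_i|/(w_j|u_j|)$. Since $w_i\lambda_i=w_i^r$ and $r\ge2$, a power step taken while $j$ attains the score gives
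$$R_i'\le\frac{R_i^2+\epsilon_i}{1-\epsilon_j},\qquad\text{where}\quad\epsilon_a:=\frac{w_a\eta'}{\zeta^r}=\frac{w_a}\zeta\cdot\frac{\eta'}\phi\le\ell^{-14}.\tag{9}$$

Let $\zeta_0$ be the value of $\zeta$ just after the successful kick, and put $\beta_i:=\xi(w_i+w_j)/\zeta_0$. At that time, $\xi\le\beta_i\le1-R_i$. Afterwards, $\zeta\ge(1-o(1))\zeta_0$, and $\eta'/\phi=o(\xi)$ by (8). Hence $\epsilon_i+\epsilon_j=o(\beta_i)$, and (9) yields
$$R_i'\le R_i^2+\beta_i/10.$$

While $R_i\ge1/2$, the gap $1-R_i$ therefore grows by a factor of at least $1.4$ per step. Once $R_i\le1/2$, inequality (9) gives $R_i'\le1/3$. So $j$ keeps attaining the score, and all ratios are at most $1/3$ after $O(\ln(1/\xi))=O(\ell)$ steps.

By (8), a later tame kick raises these ratios to at most $(1/3+\ell^{-3})/(1-\ell^{-3})<1/2$. Thus all $R_i\le1/2$ for the rest of Step 5.

**The angle shrinks.** Let $\theta$ be the angle between $u$ and the line through $v_j$, and let $e$ be the error of the current call to $G$. When all $R_i\le1/2$, the part of $F_H(u)$ orthogonal to $v_j$ has norm at most $(\phi/2)\sin\theta$. Therefore
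$$\tan\theta'\le0.51\tan\theta+1.01\frac{\|e\|_2}{\lambda_j|u_j|^r}.\tag{10}$$
The last fraction is at most $\ell^{-14}$, and initially $\tan\theta\le\sqrt d/b$. So $\tan\theta\le\ell^{-13}$ at the end of the last block.

At that point $\lambda_j\ge2bs$. By (9) and (10), the conditions $\phi\ge bs$, $R_i\le1/2$ and $\tan\theta\le\ell^{-13}$ persist throughout Step 6. Since $\|\Pi u\|_2\le\sin\theta$, Lemma C.2 now gives $\|e\|_2\le(1+o(1))\eta$. Inequality (10) becomes
$$\tan\theta'\le0.51\tan\theta+1.1\eta/\lambda_j.$$
After Step 6, we have $\tan\theta\le1/\kappa+2.25\eta/\lambda_j\le4\eta/\lambda_j$.

If $p$ is odd, then $u_j>0$, because $\lambda_ju_j^r>\eta'$ before each power step. If $p$ is even, choose the sign of $v_j$ so that $u_j>0$. In both cases, $\|u-v_j\|_2\le\tan\theta$. Finally,
$$|\widehat\lambda-\lambda_j|\le(1+o(1))\eta+\lambda_j(1-\cos^p\theta)+\lambda_j\sin^2\theta\le2\eta,$$
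where the first step uses $\sum_{i\ne j}\lambda_i|u_i|^p\le\phi\sin^2\theta$, and the second uses $\lambda_j\sin^2\theta\le16\eta^2/\lambda_j=o(\eta)$. ∎

## D Combine

*Proof of Theorem 4.4.* We show by induction that every round with $h>h_*(K\eta)$ is regular and succeeds.

**Base case.** The first such round has no earlier outputs, so it is regular.

**Inductive case.** Consider a regular round. By Lemma C.3, except with probability $e^{-\Omega(\ell^2)}$, one of the $N$ repetitions produces an iterate with $\|F_H(x)\|_2\ge5bs$. The vector chosen in Step 4 then satisfies
$$\phi(u)\ge\|F_H(u)\|_2\ge5bs-2\eta'\ge4bs,$$
where the second step uses the selection rule and the third uses (2).

Lemma C.4 gives an accurate output for a new index $j$ with $\lambda_j\ge bs$. By (2), $\eta/\lambda_j\le1/(Kb\sqrt d)$. Different rounds have different values of $d$, so the indices recovered so far satisfy
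$$\delta^2\le\frac{16}{K^2b^2}\sum_{d=1}^n\frac1d\le\ell^{-26}.$$
Hence the next round is regular, provided $h-1>h_*(K\eta)$.

The total failure probability is $ne^{-\Omega(\ell^2)}\le1/n$. A round makes $O(NT+N^2+\log\kappa)$ queries. Deflating an answer, applying $P$, and updating an orthonormal basis of the outputs each take $O(nk)$ operations. ∎

## E Limits of the Sketching Data Structure

Lemma D.2 of [DSY23] stores a tensor $A$ with slices $A_i$, given bounds $D_i\ge\|A_i\|_F$ and $D\ge\|A\|_F$. In addition to a relative error $\epsilon$, its operations allow the following additive errors.

- **Query** returns $A(I,u,\dots,u)$ with error $\epsilon D_i$ in coordinate $i$.
- **QueryValue** returns $A(u,\dots,u)$ with error $\epsilon D$.
- **QueryRes** is Query after subtracting terms supplied by the caller.

**Corollary E.1** (Formal version of Corollary 1.2). *Assume the following.*

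- *$A=A^*$ has arbitrary weights and a uniformly random frame.*
- *Either $k=1$, or $D_i\ge\|A\|_F/\sqrt n$ for all $i$.*
- *The algorithm learns about the frame only from the answers to $q$ operations.*
- *$L\ge1$ and $\epsilon\ge2C_pL^{(p+1)/2}n^{-(p-1)/2}$.*

*Then the operations can be answered within their additive errors so that, with probability at least $1-10qn^2e^{-L}$, every output has $|\langle\widehat v,v_j\rangle|\le\sqrt{2L/n}$ for every $j$.*

The condition on the $D_i$ holds whenever they are all equal. In particular, it holds for the exact slice norms when $k=n$ and the weights are equal.

*Proof.* Apply Theorem 4.1 with $h=k$ and $\eta=\epsilon\|A\|_F$, noting that $\tau_k=\|A\|_Fn^{-r/2}$.

If all $D_i\ge\|A\|_F/\sqrt n$, the coordinatewise oracle of case (b) implements Query. If $k=1$, use case (a). Its answer is either exact or zero, and it is inexact only when $|\langle v_1,u\rangle|^r\le\epsilon$. The error in coordinate $i$ is then $|\langle v_1,u\rangle|^r\|A_i\|_F\le\epsilon D_i$.

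Answer QueryValue by $\langle u,\mathcal O(u)\rangle$, whose error is at most $\eta\le\epsilon D$. Answer QueryRes by subtracting the caller's terms exactly. Each operation uses one oracle call, so Theorem 4.1 applies. ∎

For polynomial $q$, take $L=O(\log n)$. Success then requires $\epsilon=\widetilde O(n^{-(p-1)/2})$. At this accuracy, the query time bound $\epsilon^{-2}n^{p-1}$ of [DSY23] is $\widetilde\Omega(n^{2p-2})$. Even the bound $n/\epsilon^2$ obtained by importance sampling [SWZ16] is $\widetilde\Omega(n^p)$.
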